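# Pair Monotonicity Repairs at Most One Eigenvalue of an Affine Problem on a Smooth Strictly Convex Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods based on pair monotonicity require an auxiliary mapping, called a kernel. We determine when a strongly monotone pair exists for the sum of an affine operator $Qx+b$ and the normal cone to a smooth, strictly convex proper cone in $\mathbb R^n$, $n\ge3$, such as the second-order cone. No linearity or continuity of the kernel is assumed. The criterion is explicit, and whenever it holds we construct a bi-Lipschitz kernel. For every Lipschitz kernel, the modulus of strong monotonicity divided by the Lipschitz constant is at most the *second* smallest eigenvalue of $(Q+Q^\top)/2$. This bound is sharp on the second-order cone. On that cone we also give uniformly well-posed problems, arbitrarily close to monotone ones, whose only kernels are constant on the cone.

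**Mathematics Subject Classification (MSC 2020):** 47H05, 49J53, 90C33.

## 1. Introduction

We study the inclusion
$$0\in A(x)+N_K(x),\qquad A(x)=Qx+b, \tag{1}$$
where $Q\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and $N_K$ is the normal cone mapping of a closed convex cone $K$. This is the linear complementarity problem over $K$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $G=(Q+Q^\top)/2$. The classical theory of monotone splitting applies when $\lambda_1\ge0$.

Pair monotonicity, introduced in [1] and developed in [7, 8], replaces this requirement by monotonicity relative to a mapping $v$. Le, Mazgouri and Théra [9] recently used it, together with warped resolvents [3], to analyze forward–backward and Tseng methods for a sum $A+B$. They assume that one mapping $v$ makes both $(A,v)$ and $(B,v)$ monotone, and they suggest changing the splitting when a range condition fails [9, Remark 3.5(b)]. How far their results extend therefore depends on which problems admit such a $v$.

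The construction of $v$ is described in [8] as open in general, and that paper treats matrices and local problems for smooth mappings. The examples in [9] use diagonal kernels on the orthant, where the search for a diagonal rescaling is a semidefinite feasibility problem [4]. For the second-order cone, Yang and Yuan [13] characterized the matrices for which (1) has a unique solution for every $b$. We know of no earlier characterization of the existence of kernels on such cones.

We give one for all smooth, strictly convex proper cones in dimension $n\ge3$. Here linear kernels gain nothing, since they are multiples of the identity. Nonlinear kernels do gain something. Theorem 3.3 shows that a strongly monotone pair exists exactly when $\det Q>0$ and at least one of the following holds:

- **(I)** $\langle z,Qz\rangle>0$ for every nonzero $z\notin\pm\operatorname{int}K$;
- **(II)** $\langle u,Q^{-1}u\rangle>0$ for every nonzero $u\notin\pm\operatorname{int}K^*$.

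Here $K^*$ is the dual cone and $\pm C=C\cup(-C)$. In case (II), one can take the identity or a kernel of the form
$$v(x)=\left(\frac{\langle p,x\rangle}{\langle p',x\rangle}\right)^{\beta}x .$$

Our second result is quantitative. A kernel with modulus $\alpha>0$ and Lipschitz constant $L_v$ satisfies $\alpha/L_v\le\lambda_2$, whereas the identity achieves $\lambda_1$ when $\lambda_1>0$. On the second-order cone, there are matrices with any prescribed $\lambda_1<0$ for which $\lambda_2$ is approached. We also determine the best normalized ratio up to a fixed power, with constants independent of the dimension and of the cone (Theorem 3.4).

Finally, among well-posed problems, we characterize those having any nonconstant kernel (Theorem 3.5). Our obstructions concern the sum $A+N_K$, so no change of splitting removes them.

Section 2 fixes the notation and proves the auxiliary facts. Section 3 contains the construction and the lower bounds. Section 4 gives examples, and Section 5 concludes.

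## 2. Preliminaries

Throughout, $n\ge3$ and $K\subset\mathbb R^n$ is a *proper* cone: closed, convex, pointed and with nonempty interior. Its dual cone is also proper, and $N_K(x)=-(K^*\cap x^\perp)$ for $x\in K$. We write $P_K$ for the projection onto $K$. The following elementary facts also hold with $K$ and $K^*$ exchanged.

- **(F1)** $s\in\operatorname{int}K^*$ if and only if $\langle s,x\rangle>0$ for all $x\in K\setminus\{0\}$.
- **(F2)** If $s\notin\pm K^*$, then $s^\perp$ meets $\operatorname{int}K$.
- **(F3)** Every nonzero vector outside $\pm\operatorname{int}K^*$ is a limit of vectors outside $\pm K^*$.
- **(F4)** The set $\pm K^*$ contains no two-dimensional subspace.

**Definition 2.1.** The cone $K$ is *round* if it is strictly convex and smooth. That is, $K\cap s^\perp$ is a ray for every $s\in\partial K^*\setminus\{0\}$, and $K^*\cap x^\perp$ is a ray for every $x\in\partial K\setminus\{0\}$.

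The cones $\{x:x_1\ge\|(x_2,\dots,x_n)\|_p\}$ with $1<p<\infty$ are round. For $p=2$ we obtain the self-dual second-order cone $\mathcal L^n$. We put $J=\operatorname{diag}(1,-1,\dots,-1)$.

**Definition 2.2.** A mapping $v:K\to\mathbb R^n$ is a *kernel* for $Q$ with modulus $\alpha\ge0$ if
$$\langle y-y',v(x)-v(x')\rangle\ge\alpha\|x-x'\|^2\quad\text{for all }(x,y),(x',y')\in\operatorname{gra}(Q+N_K).$$
It is *strong* if one can take $\alpha>0$. For a Lipschitz strong kernel we put $r(v)=\alpha/L_v$, using the best modulus and the best Lipschitz constant on $K$.

A *regular kernel* is a bi-Lipschitz bijection $v$ of $\mathbb R^n$ such that $(A,v)$ is strongly monotone on $\mathbb R^n$, $(N_K,v)$ is monotone, and $\operatorname{ran}(\gamma N_K+v)=\mathbb R^n$ for all $\gamma>0$.

If Assumption 1 of [9] holds for any splitting $A+N_K=A'+B'$, then adding the two pair inequalities shows that $v|_K$ is a kernel. It is strong if either pair is strongly monotone. In the other direction, a regular kernel meets all the requirements on $v$ in [9, Theorem 3.1(b)].

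Subtracting a constant, we always normalize kernels by $v(0)=0$. Set
$$q(z)=\langle z,Qz\rangle,\qquad \Gamma=\{z\ne0:q(z)\le0\}.$$

**Lemma 2.3.** *Let $K$ be round. A mapping $v$ with $v(0)=0$ is a kernel with modulus $\alpha$ if and only if $v(K)\subset K$, $v(x)=\ell(x)x$ with $\ell(x)\ge0$ on $\partial K\setminus\{0\}$, and*
$$\langle Q(x-x'),v(x)-v(x')\rangle\ge\alpha\|x-x'\|^2\qquad(x,x'\in K). \tag{2}$$

*Proof.* Let $v$ be a kernel. Choosing zero normal vectors gives (2). Now choose the normal vector $-ts$ at $x$, where $s\in K^*\cap x^\perp$, and let $t\to\infty$. This gives $\langle s,v(x')-v(x)\rangle\ge0$ for all $x'\in K$. Taking $x=0$ yields $v(K)\subset K$. Taking $x'=0$ then yields $v(x)\in K\cap s^\perp$. If $x$ and $s$ are nonzero, this set is $\mathbb R_+x$.

Conversely, the stated conditions give $N_K(x)\subset N_K(v(x))$. Hence $(N_K,v)$ is monotone, and we add (2). ∎

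We will apply (2) along chords. Let $z\notin\pm K$ be a unit vector and let $w\in\operatorname{int}K$. The line $w+\mathbb Rz$ meets $K$ in a bounded segment, with endpoints $x_\pm=w\pm t_\pm z\in\partial K\setminus\{0\}$ and $t_\pm>0$. For a kernel on a round cone, put $\ell_\pm=\ell(x_\pm)$. Dividing (2) by $t_++t_-$ gives
$$(\ell_+-\ell_-)\langle w,Qz\rangle+(t_+\ell_++t_-\ell_-)\,q(z)\ \ge\ \alpha\,(t_++t_-). \tag{3}$$

**Lemma 2.4.** *If $q>0$ on $\partial K\setminus\{0\}$, then $\Gamma\subset\pm\operatorname{int}K$ or $\Gamma\cap\pm K=\varnothing$.*

*Proof.* Let $E$ be spanned by the eigenvectors of $G$ with nonpositive eigenvalues. The orthogonal projection of $z\in\Gamma$ onto $E$ is nonzero, and the segment from $z$ to this projection lies in $\Gamma$. Any two points of $E\setminus\{0\}$ are joined by a segment in $E\setminus\{0\}$, after changing the sign of one if necessary. Thus $\Gamma$ is path connected up to sign. The conclusion follows because $\Gamma$ avoids $\pm\partial K$. ∎

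Two constants will describe the problem. Let $\omega(Q)$ be the largest $\omega\ge0$ such that
$$\|y-y'\|\ge\omega\|x-x'\|\quad\text{for all }(x,y),(x',y')\in\operatorname{gra}(Q+N_K).$$
We call $Q$ *well posed* if $\omega(Q)>0$. Also define
$$\mu(Q)=\min\{q(z):\ \|z\|=1,\ z\notin\pm\operatorname{int}K,\ Qz\notin\pm\operatorname{int}K^*\}.$$
The constraint set is compact. It is nonempty because, by (F1), two homogeneous linear equations suffice to enforce the two exclusions.

The next lemma uses Robinson's normal map [12] and standard degree theory [5].

**Lemma 2.5.**

(a) *If $Q+N_K$ has disjoint values at distinct points, then $\det Q>0$.*

(b) *If $\omega=\omega(Q)>0$, then (1) has a unique solution for every $b$, this solution is $\omega^{-1}$-Lipschitz in $b$, and $\|Q^{-1}\|\le\omega^{-1}$. If $K$ is round, then also $q(x)\ge\omega\|x\|^2$ on $\partial K$.*

*Proof.* (a) Let $F(u)=QP_Ku+u-P_Ku$, which belongs to $(Q+N_K)(P_Ku)$. If $F(u)=F(u')$, then $P_Ku=P_Ku'$, and hence $u=u'$. A continuous injection of $\mathbb R^n$ into itself has constant local degree. Since $F$ is the identity on $-K^*$ and equals $Q$ on $K$, we get $\det Q>0$.

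(b) We have $\omega\|P_Ku-P_Ku'\|\le\|F(u)-F(u')\|$ and $u=F(u)+(I-Q)P_Ku$. Hence $F$ is bi-Lipschitz. Its range is closed, and it is open by invariance of domain, so $F$ is onto. This gives existence. Uniqueness and Lipschitz dependence follow from the definition of $\omega$. So does the bound on $Q^{-1}$, since $K-K=\mathbb R^n$.

Now let $K$ be round, let $x\in\partial K$ be a unit vector, and take $0\ne s\in K^*\cap x^\perp$. The polar of $\mathbb R_+s-K^*$ is $K\cap s^\perp=\mathbb R_+x$. So the closure of $\mathbb R_+s-K^*$ is the half-space $\{u:\langle u,x\rangle\le0\}$. The distance from $Qx$ to this half-space is
$$\max\{q(x),0\}=\inf_{t\ge0,\ s'\in K^*}\|(Qx-ts)-(-s')\|\ge\omega,$$
because $Qx-ts$ and $-s'$ are values of $Q+N_K$ at $x$ and at $0$. ∎

Kirszbraun's theorem [6] states that a Lipschitz mapping from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant. We use it through the link between monotone and nonexpansive mappings, which goes back to Minty [10].

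**Lemma 2.6.** *Let $\det Q>0$. Suppose that $v$ satisfies (2) on a set $X\subset\mathbb R^n$ and that $Q^\top v$ is $\Lambda$-Lipschitz on $X$, where $0<\alpha\le\Lambda$. Then $v$ extends to an orientation-preserving bi-Lipschitz bijection of $\mathbb R^n$. The extension satisfies (2) on $\mathbb R^n$ with modulus $\alpha/2$, and its Lipschitz constant is at most $2\Lambda^2\|Q^{-1}\|/\alpha$.*

*Proof.* For $\tau=\alpha/\Lambda^2$, the mapping $T=I-\tau Q^\top v$ has Lipschitz constant at most $\sqrt{1-\alpha^2/\Lambda^2}\le1-\tau\alpha/2$. Extend $T$ and put $v=\tau^{-1}Q^{-\top}(I-T)$. The two estimates follow directly. By the contraction principle, $I-tT$ is a bi-Lipschitz bijection for every $t\in[0,1]$, so $I-T$ preserves orientation. ∎

## 3. Main results

For a regular kernel, the forward–backward method of [9] reads as follows.

**Algorithm 1.**
$$x_{k+1}=(\gamma N_K+v)^{-1}\bigl(v(x_k)-\gamma A(x_k)\bigr),\qquad x_0\in K.$$

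All iterates lie in $K$, so only the constants of $v$ on $K$ matter. The estimate in [9, Theorem 3.1(a)] is best for $\gamma=\alpha/\|Q\|^2$, where it gives, for the solution $x^*$,
$$\|v(x_{k+1})-v(x^*)\|^2\le\left(1-\frac{r(v)^2}{\|Q\|^2}\right)\|v(x_k)-v(x^*)\|^2. \tag{4}$$

We first construct kernels, and this does not require roundness. If $v(x)=\ell(x)x$ with $\ell$ positive and smooth near $x$, then
$$\langle Dv(x)\xi,Q\xi\rangle=\ell(x)\Bigl(q(\xi)+\langle\nabla\log\ell(x),\xi\rangle\langle x,Q\xi\rangle\Bigr). \tag{5}$$
The bracket is affine in $\nabla\log\ell$, so its nonnegativity is preserved by geometric means of multipliers $\ell$. The next lemma supplies one multiplier of positive degree and one of negative degree. A suitable geometric mean has degree zero and gives a Lipschitz kernel.

**Lemma 3.1.** *Let $\det Q>0$, $R=Q^{-1}$ and $\varepsilon\ge0$. Put $H=\frac12(R+R^\top)-\varepsilon I$ and $h(u)=\langle u,Hu\rangle$, and suppose that $\det H<0$. Then there are $\sigma>0$ and nonzero vectors $p,p'$ with*
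$$2Hp=-\sigma R^\top p,\qquad 2Hp'=-\sigma Rp'. \tag{6}$$
*Any such vectors satisfy $h(p)\le0$ and $h(p')\le0$. If $x$ is orthogonal to neither of them and $h\ge0$ on $x^\perp$, then for all $\xi$,*
$$q(\xi)+\sigma\frac{\langle p,\xi\rangle}{\langle p,x\rangle}\langle x,Q\xi\rangle\ge\varepsilon\|Q\xi\|^2, \tag{7}$$
$$q(\xi)-\frac{\sigma}{1+\sigma}\,\frac{\langle p',\xi\rangle}{\langle p',x\rangle}\langle x,Q\xi\rangle\ge0. \tag{8}$$

*Proof.* The polynomial $\det(2H+\sigma R^\top)$ is negative at $\sigma=0$ and positive for large $\sigma$. At a positive root, take a right null vector $p$ and a left null vector $p'$. This gives (6). Taking the inner product with $p$ gives $(2+\sigma)h(p)=-\sigma\varepsilon\|p\|^2\le0$, and likewise for $p'$.

Put $u=Q\xi$ and $a=\langle x,u\rangle/\langle x,p\rangle$. Then $q(\xi)=h(u)+\varepsilon\|u\|^2$ and $\sigma\langle p,\xi\rangle=-2\langle Hp,u\rangle$. The difference of the two sides of (7) is therefore
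$$h(u)-2a\langle Hp,u\rangle=h(u-ap)-a^2h(p).$$
This is nonnegative because $u-ap\in x^\perp$.

Replacing $Q$ by $Q^\top$ leaves $H$ unchanged and exchanges the two equations in (6). So (7) also gives
$$\Bigl\langle\eta+\sigma\frac{\langle p',\eta\rangle}{\langle p',x\rangle}x,\ Q^\top\eta\Bigr\rangle\ge0\quad\text{for all }\eta .$$
For $\eta=\xi-\frac{\sigma}{1+\sigma}\frac{\langle p',\xi\rangle}{\langle p',x\rangle}x$, the first vector equals $\xi$. The inequality becomes $\langle\eta,Q\xi\rangle\ge0$, which is (8). ∎

**Proposition 3.2.** *Let $K$ be any proper cone and let $0<\delta\le1$. Suppose that $\det Q>0$, $\|Q\|=1$, $\|Q^{-1}\|\le1/\delta$, and that one of the following holds:*

(i) *$q(z)\ge\delta\|z\|^2$ for all $z\notin\pm\operatorname{int}K$;*

(ii) *$\langle u,Q^{-1}u\rangle\ge\delta\|u\|^2$ for all $u\notin\pm\operatorname{int}K^*$.*

*Then there is a regular kernel with $r(v)\ge\delta^{10}/10290$.*

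*Proof.* We construct a bi-Lipschitz bijection $v$ such that $(A,v)$ is strongly monotone and
$$v(K)=K,\qquad N_K(v(x))=N_K(x)\quad(x\in K). \tag{9}$$
Such a mapping is a regular kernel. Indeed, (9) makes $(N_K,v)$ monotone, and $x=v^{-1}(P_Ku)$ solves $u\in v(x)+\gamma N_K(x)$.

(i) The difference of two points of $\partial K$ never lies in $\pm\operatorname{int}K$. So the identity satisfies (2) on $\partial K$ with modulus $\delta$. Extend it by Lemma 2.6 with $\Lambda=1$. The extension $v$ has modulus at least $\delta/2$ and Lipschitz constant at most $2/\delta^2$.

Since $v$ fixes $\partial K$, it either preserves or exchanges the two components $\operatorname{int}K$ and $\mathbb R^n\setminus K$ of the complement. Suppose it exchanges them. The mapping equal to $v$ on $K$ and to the identity elsewhere is continuous and proper. It omits $\operatorname{int}K$, so its degree is zero. But each point outside $K$ has exactly two preimages, both of local degree $+1$. This contradiction proves (9), and $r(v)\ge\delta^3/4$.

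(ii) Define $H$ as in Lemma 3.1 with $\varepsilon=\delta/2$. If $H$ is positive semidefinite, then $q(\xi)\ge\varepsilon\|Q\xi\|^2\ge\frac12\delta^3\|\xi\|^2$, and the identity works.

Otherwise, note that $h(u)\ge\frac\delta2\|u\|^2$ outside $\pm\operatorname{int}K^*$. By (F1), this holds on $x^\perp$ for every $x\in K\setminus\{0\}$. Hence $H$ has $n-1$ positive eigenvalues and one negative eigenvalue. Take $\sigma$ and unit vectors $p,p'$ from Lemma 3.1. Since $h(p),h(p')\le0$, we can choose their signs so that both lie in $\operatorname{int}K^*$. Define $v(0)=0$ and
$$v(x)=\ell(x)x,\qquad \ell(x)=\left(\frac{\langle p,x\rangle}{\langle p',x\rangle}\right)^{\sigma/(2+\sigma)}\qquad(x\in K\setminus\{0\}). \tag{10}$$
Add (7) and (8) with weights $\frac1{2+\sigma}$ and $\frac{1+\sigma}{2+\sigma}$. By (5),
$$\langle Dv(x)\xi,Q\xi\rangle\ge\frac{\varepsilon\,\ell(x)}{2+\sigma}\|Q\xi\|^2. \tag{11}$$

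It remains to estimate the constants. We have $\|H\|\le3/(2\delta)$ and $\|R^\top p\|\ge1$. So (6) gives $\sigma\le3/\delta$, and $2+\sigma\le5/\delta$. Let $x\in K$ be a unit vector and put $t=\langle p,x\rangle\in(0,1]$. Since $p-tx\in x^\perp$,
$$\frac\delta2(1-t^2)\le h(p-tx)-h(p)\le2t\|H\|\le\frac{3t}{\delta}.$$
Thus $t\ge m:=\delta^2/7$, and the same holds for $p'$. Consequently
$$m\le\ell(x)\le1/m,\qquad \|\nabla\log\ell(x)\|\le2/m,\qquad \|Dv(x)\|\le3/m^2 .$$

Both $\ell$ and $Dv$ are homogeneous of degree zero. Integrating along segments shows that $v$ is $3m^{-2}$-Lipschitz on $K$ and satisfies (2) with $\alpha=m\delta^4/10$. The ratio of these constants is $m^3\delta^4/30=\delta^{10}/10290$. Since $v$ maps each ray of $K$ onto itself, (9) holds. Lemma 2.6 extends $v$ to $\mathbb R^n$. ∎

On a round cone, these two constructions cover every matrix that has a strong kernel.

**Theorem 3.3.** *Let $K$ be round. The following are equivalent:*

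(a) *$Q$ has a strong kernel, not assumed continuous;*

(b) *$Q$ has a regular kernel;*

(c) *$\det Q>0$, and (I) or (II) holds.*

*These conditions imply $\lambda_2>0$.*

*Proof.* For (c)⇒(b), rescale $Q$ to have norm one. By compactness of the unit sphere, Proposition 3.2 applies with some $\delta>0$. The implication (b)⇒(a) is immediate.

Conditions (I) and (II) say that $\Gamma\subset\pm\operatorname{int}K$ and $Q\Gamma\subset\pm\operatorname{int}K^*$, respectively. By (F4), either one prevents $\Gamma\cup\{0\}$ from containing a plane. Hence (c) implies $\lambda_2>0$.

Assume (a), with modulus $\alpha>0$. Then $Q+N_K$ has disjoint values at distinct points, so $\det Q>0$ by Lemma 2.5. Taking $x'=0$ in (2) gives $\ell(x)q(x)\ge\alpha\|x\|^2$ on $\partial K\setminus\{0\}$, so $q>0$ there. Suppose that (I) fails. By Lemma 2.4, $\Gamma\cap\pm K=\varnothing$, and (3) applies to every unit vector $z\in\Gamma$. We must show that $Qz\in\pm\operatorname{int}K^*$.

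If $Qz\notin\pm K^*$, then (F2) provides $w\in\operatorname{int}K$ orthogonal to $Qz$. The left side of (3) is then nonpositive, which is impossible. Thus $Q\Gamma\subset\pm K^*$. Since $Q$ maps $\{q<0\}$ onto an open set, (F3) settles the case $q(z)<0$.

After a change of sign, the only case left to exclude is
$$q(z)=0,\qquad s:=Qz\in\partial K^*\setminus\{0\}.$$
Write $K\cap s^\perp=\mathbb R_+x_0$, so that $x_0\in\partial K\setminus\{0\}$. For $x\in\partial K\setminus\{0\}$, inequality (2) at $x$ and $2x_0$ gives
$$\ell(x)\langle x,Q(2x_0-x)\rangle\le\langle v(2x_0),Q(2x_0-x)\rangle .$$
As $x\to x_0$, the coefficient of $\ell(x)$ tends to $q(x_0)>0$. Hence $0\le\ell\le C$ near $x_0$ for some $C$.

Fix $M>0$. By smoothness, the tangent cone to $K$ at $x_0$ is $\{d:\langle s,d\rangle\ge0\}$. Since $\langle s,z\rangle=0$, both points $x_0+t(s\pm Mz)$ lie in $\operatorname{int}K$ for small $t>0$. The chord through $w=x_0+ts$ in direction $z$ therefore has $t_\pm\ge Mt$.

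As $t\to0$, the endpoints of this chord stay bounded, because $z\notin\pm K$. Their cluster points lie in $K\cap s^\perp\cap(x_0+\mathbb Rz)=\{x_0\}$. So for small $t$, (3) gives $Ct\|s\|^2\ge2\alpha Mt$. This is false for large $M$, and (II) follows. ∎

The next theorem limits the contraction factor in (4) over all choices of kernel.

**Theorem 3.4.** *Let $K$ be round.*

(a) *Every Lipschitz strong kernel satisfies $r(v)\le\min\{\lambda_2,\ \omega(Q),\ \mu(Q)\}$.*

(b) *If $\omega(Q)>0$ and $\mu(Q)>0$, put $\delta=\min\{\omega(Q),\mu(Q)\}/\|Q\|$. Then some regular kernel satisfies $r(v)/\|Q\|\ge(\delta/3)^{10}$.*

*In particular, a strong kernel exists if and only if $\omega(Q)>0$ and $\mu(Q)>0$. In that case, with the supremum taken over Lipschitz strong kernels,*
$$(\delta/3)^{10}\le\sup_v\frac{r(v)}{\|Q\|}\le\delta .$$

*Proof.* (a) For $0\le t<\alpha/L_v$, the mapping $v$ is a kernel for $Q-tI$ with modulus $\alpha-tL_v>0$. Theorem 3.3 gives $\lambda_2>t$, so $r(v)\le\lambda_2$. The Cauchy–Schwarz inequality in Definition 2.2 gives $r(v)\le\omega(Q)$.

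Let $z$ attain $\mu(Q)$, and note that $\ell\le L_v$. If $z\in\pm\partial K$, then (2) with $x'=0$ gives $\alpha\le L_vq(z)$. Otherwise, by (F3), $z$ is a limit of unit vectors $z'\notin\pm K$ with $Qz'\notin\pm K^*$. Applying (3) with $w\perp Qz'$ gives $\alpha\le L_vq(z')$, and we pass to the limit.

(b) Normalize $\|Q\|=1$. By Lemma 2.5, we have $\det Q>0$, $\|Q^{-1}\|\le1/\delta$, and $q(x)\ge\delta\|x\|^2$ on $\partial K$. Fix $0<t<\delta$ and apply Lemma 2.4 to $Q-tI$. The set
$$\Gamma_t=\{z\ne0:q(z)\le t\|z\|^2\}$$
is then contained in $\pm\operatorname{int}K$ or disjoint from $\pm K$.

In the first case, Proposition 3.2(i) holds with $t$ in place of $\delta$. In the second case, $t<\mu(Q)$ forces $Q\Gamma_t\subset\pm\operatorname{int}K^*$. So for $u=Qz\notin\pm\operatorname{int}K^*$,
$$\langle u,Q^{-1}u\rangle=q(z)\ge t\|z\|^2\ge t\|u\|^2,$$
and Proposition 3.2(ii) holds with $t$. Since $10290<3^{10}$, it suffices to take $t$ close to $\delta$. ∎

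We finally drop strong monotonicity.

**Theorem 3.5.** *Let $K$ be round and let $Q$ be well posed. Then $Q$ has a kernel that is nonconstant on $K$ if and only if $\mu(Q)\ge0$.*

*Proof.* By Lemma 2.5, $\det Q>0$ and $q>0$ on $\partial K\setminus\{0\}$. If $\Gamma\subset\pm\operatorname{int}K$, then $\mu(Q)>0$ and a strong kernel exists. If $\lambda_1\ge0$, then $\mu(Q)\ge0$ and the identity is a kernel. By Lemma 2.4, we may therefore assume that $\lambda_1<0$ and $\Gamma\cap\pm K=\varnothing$.

*Suppose that $\mu(Q)\ge0$.* Then $q(z)<0$ implies $Qz\in\pm\operatorname{int}K^*$. Since $\lambda_1<0$, the set $\{q<0\}$ is dense in $\Gamma$. Hence $Q\Gamma\subset\pm K^*$, and $\lambda_2>0$ by (F4).

Lemma 3.1 now applies with $\varepsilon=0$, since $H=R^\top GR$ has negative determinant. The vectors $p,p'$ lie in $Q\Gamma$, so we may take them in $K^*$. By (F1), every $x\in\operatorname{int}K$ satisfies the hypotheses for (7). By (5), integration and continuity, the nonconstant mapping $v(x)=\langle p,x\rangle^\sigma x$ satisfies (2) on $K$ with $\alpha=0$. It is a kernel by Lemma 2.3.

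*Suppose that $\mu(Q)<0$,* and let $v$ be a kernel. By (F3), there is a unit vector $z$ with $q(z)<0$ and $Qz\notin\pm K^*$. Choose $w\in\operatorname{int}K$ orthogonal to $Qz$. Then (3) forces $\ell_+=\ell_-=0$. The same argument applies to every positive multiple of $w$, so $v$ vanishes on a whole boundary ray.

Let $\Sigma$ be the set of unit vectors in $\partial K$. It is homeomorphic to an $(n-2)$-sphere, hence connected. Let $Z\ne\varnothing$ consist of the $y\in\Sigma$ such that $v=0$ on $\mathbb R_+y$. For $y\in Z$, take $x'=ty$ in (2) and let $t\to\infty$. This gives
$$\langle v(x),Qy\rangle\le0\qquad(x\in K).$$
By compactness, there is $\rho>0$ such that $\langle y',Qy\rangle>0$ whenever $y,y'\in\Sigma$ and $\|y-y'\|<\rho$. If $y\in Z$, the last display then forces $\ell=0$ on the ray through $y'$. So $Z$ contains its $\rho$-neighborhood in $\Sigma$, and $Z=\Sigma$. Thus $v=0$ on $\partial K$.

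Finally, let $w\in\operatorname{int}K$ and $z\notin\pm K$ be arbitrary. Applying (2) to $w$ and each endpoint of its chord in direction $z$ gives $\langle v(w),Qz\rangle=0$. These vectors $Qz$ form a nonempty open set, so $v(w)=0$. ∎

**Remark 3.6.** Let $K$ be round in (a)–(d).

(a) *Linear kernels.* If $v$ is a linear kernel, every point of $\partial K\setminus\{0\}$ is an eigenvector. This set is connected and spans $\mathbb R^n$, so $v$ is a nonnegative multiple of the identity. Hence Assumptions 1 and 3 of [9], used for the Tseng method, can hold for (1) with $v\ne0$ only when $Q$ is monotone.

(b) *An explicit method.* A point $x$ solves (1) if and only if $u=Qx+b$ solves
$$0\in Q^{-1}(u-b)+N_{K^*}(u).$$
This is the Attouch–Théra dual [2], and it exchanges (I) and (II). So whenever a strong kernel exists, the identity or (10) works for the problem or for its dual. With (10), a step of Algorithm 1 computes $w=P_K(v(x_k)-\gamma A(x_k))$ and sets $x_{k+1}=w/\ell(w)$, or $x_{k+1}=0$ if $w=0$.

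(c) *The second-order cone.* We use the homogeneous S-lemma [11]. If a quadratic form $g$ takes a negative value, and a quadratic form $f$ is positive at every nonzero point where $g\le0$, then $f+\tau g$ is positive definite for some $\tau\ge0$. For $K=\mathcal L^n$, Theorem 3.3(c) thus becomes: $\det Q>0$, and for some $\tau\ge0$,
$$G+\tau J\succ0\quad\text{or}\quad G+\tau Q^\top JQ\succ0 .$$

(d) *Nonlinear operators.* Let $A$ be any mapping differentiable at $0$, and let $(A+N_K,v)$ be strongly monotone with $v$ Lipschitz. By the Arzelà–Ascoli theorem, $v(t\,\cdot)/t$ converges locally uniformly on $K$ along a sequence $t\to0^+$. The limit is a kernel for $DA(0)$ with the same constants. So Theorem 3.3(c) and Theorem 3.4(a) hold with $Q=DA(0)$.

(e) *Roundness is needed for the obstructions.* On $\mathbb R^n_+$, let $Q$ be upper triangular with unit diagonal and all entries above it equal to $4$. Then $G$ has $n-1$ negative eigenvalues. Yet $D=\operatorname{diag}(1,t,\dots,t^{n-1})$ is a strong kernel for large $t$, since $D^{1/2}QD^{-1/2}\to I$.

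## 4. Examples

In this section $K=\mathcal L^n$.

**Example 4.1 (well-posed problems with only constant kernels).** Let
$$Q_t=Q_0+tI,\qquad Q_0=\operatorname{diag}\left(1,\begin{bmatrix}0&1\\-1&0\end{bmatrix},I_{n-3}\right).$$
Then $\lambda_1=\lambda_2=t$, and testing with $z=e_2$ shows that $\mu(Q_t)=t$.

We claim that $\omega(Q_0)\ge1/5$. Otherwise, by homogeneity, there are complementary pairs $(x,s)$ and $(x',s')$ in $K\times K$ such that $z=x-x'$ and $d=s-s'$ satisfy $\|z\|=1$ and $\|Q_0z-d\|\le1/5$. Then
$$0\ge\langle z,d\rangle\ge z_1^2-\tfrac15 .$$
Hence $z_1^2\le1/5$ and $|\langle z,d\rangle|\le1/5$. Put $j(u)=-\langle u,Ju\rangle$. Since $Q_0$ preserves both $j$ and the norm,
$$j(z)\ge\tfrac35,\qquad j(d)\ge\tfrac35-\tfrac25-\tfrac1{25}=\tfrac4{25}.$$

Thus $z,d\notin\pm K$, so $x,x',s,s'$ are all nonzero. Complementarity then forces $x,x'\in\partial K$, $s=aJx$ and $s'=a'Jx'$ with $a,a'>0$. With $g=\langle x,Jx'\rangle$ we get
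$$j(z)=2g,\qquad j(d)=2aa'g,\qquad \langle z,d\rangle=-(a+a')g .$$
Therefore $\frac1{25}\ge\langle z,d\rangle^2\ge j(z)j(d)\ge\frac{12}{125}$, a contradiction.

It follows that $\omega(Q_t)\ge1/10$ for $|t|\le1/10$. Throughout this range, (1) has a unique solution, which is $10$-Lipschitz in $b$. Nevertheless, Theorems 3.3–3.5 give the following.

- For $t>0$, no Lipschitz kernel has a better ratio $r(v)$ than the identity.
- For $t=0$, there is no strong kernel.
- For $-1/10\le t<0$, every kernel is constant on $K$.

In the last case, no splitting of (1) satisfies Assumption 1 of [9] with a mapping that is nonconstant on $K$.

**Example 4.2 (a problem that needs a nonlinear kernel).** Let $n=3$ and
$$Q=\begin{bmatrix}9&8&0\\-8&-1&0\\0&0&5\end{bmatrix},\qquad Q^{-1}=\frac1{55}\begin{bmatrix}-1&-8&0\\8&9&0\\0&0&11\end{bmatrix}.$$
Here $\lambda_1=-1$, so there is no nonzero linear kernel. For $\varepsilon=2/55$ we have $H=\frac1{55}\operatorname{diag}(-3,7,9)$, and $h$ is positive at every nonzero point outside $\pm\operatorname{int}K$. The equations (6) hold with $\sigma=2$, $p=(2,1,0)$ and $p'=(2,-1,0)$. By (11) and Lemma 2.6,
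$$v(x)=\sqrt{\frac{2x_1+x_2}{2x_1-x_2}}\;x$$
extends from $K$ to a regular kernel. With the stepsize used in (4), Algorithm 1 converges linearly for every $b$.

**Example 4.3 (sharpness of $r(v)\le\lambda_2$).** Fix $m>0$ and put $M=2(m+1)$. For $k>0$, let
$$Q=G+k(e_1e_2^\top-e_2e_1^\top),\qquad G=\operatorname{diag}(2m+3,-m,1,\dots,1).$$
Then $\lambda_1=-m$ and $\lambda_2=1$. Define $v_k(0)=0$ and
$$v_k(x)=\exp\left(\frac{Mx_2}{kx_1}\right)x\qquad(x\in K\setminus\{0\}).$$
Write $\theta=x_2/x_1\in[-1,1]$. As $k\to\infty$, we have $Dv_k(x)=I+O(1/k)$ uniformly on $K\setminus\{0\}$. Also, by (5),
$$\langle Dv_k(x)\xi,Q\xi\rangle=q(\xi)+M(\xi_2-\theta\xi_1)^2+O(1/k)\|\xi\|^2 .$$
Since $(m+1)\xi_2^2\le M(\xi_2-\theta\xi_1)^2+M\xi_1^2$, the first two terms sum to at least $\|\xi\|^2$. So $v_k$ is a strong kernel for large $k$, and $r(v_k)\to1=\lambda_2$, however negative $\lambda_1$ is.

## 5. Conclusion

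For affine problems on round cones in dimension at least three, we have characterized the matrices that admit a strongly monotone pair. A nonlinear kernel can compensate for the smallest eigenvalue of the symmetric part, but the ratio $\alpha/L_v$ never exceeds the second smallest. Among well-posed problems, the sign of $\mu(Q)$ decides whether there is a regular kernel, a nonconstant kernel but no strong one, or only constant kernels.

We do not claim that the exponent $10$ in Theorem 3.4 is optimal. For cones that are not round, such as the cone of positive semidefinite matrices of order at least three, we prove only the sufficiency of condition (c) in Theorem 3.3.
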